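# Minimizing the Spread of Virtual Times in Conservative Parallel Simulations of Lattice Systems

Claude

*Autonomous unpublished manuscript*

**A conservative parallel discrete-event simulation must keep its $N$ processing elements (PEs) moving and their virtual times close together. For finite-range lattice systems with Poisson asynchrony, in any dimension, we determine the best trade-off between these demands. At a fixed progress rate $u$ below that of the unconstrained simulation, the smallest time-averaged spread between the fastest and slowest PE is $\rho(u)\ln N$ to leading order, with $\rho$ given by a large-deviation formula. The lower bound holds even for a central scheduler that knows all future events. A new local rule on a random network of degree three comes arbitrarily close to it and keeps the mean-square width bounded. On a nearest-neighbor ring with one random link per PE, this rule also approaches the best worst-case guarantee of any distributed protocol on any network of degree three. For one site per PE, we further prove that any nonzero fraction of PEs with random links, checked at every step, gives a bounded width.**

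Kinetic Monte Carlo models, spatial epidemics and queueing networks evolve by local changes at random instants. In a parallel discrete-event simulation (PDES), each PE follows one part of such a system in its own virtual time [1]. A conservative scheme executes an event only after every event that could affect it [2]. Two things are asked of the scheme as $N$ grows [3, 5]. Its progress rate should stay positive, and the virtual times should stay close, because a PE must store its measurements until the others catch up.

The basic conservative scheme meets the first demand. Simulations and coarse-graining indicate that it fails the second through Kardar-Parisi-Zhang roughening [4]. Korniss, Novotny, Guclu, Toroczkai and Rikvold [5] proposed extra comparisons along fixed random links and observed a finite width. They asked whether links on a small fraction of the PEs would suffice. Later studies supported this and found extreme fluctuations of order $\ln N$ [6–8]. A competing proposal confines all PEs to a window above the global minimum [9]. These findings are numerical or heuristic, and they do not say how well the best scheme can do. Here we find the optimum and show that, to leading order, reaching it requires no global control.

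We place the PEs on the torus $(\mathbb Z/L\mathbb Z)^d$, with $L$ even and $N=L^d$. Each PE carries an independent Poisson stream of events of unit rate. Each event has an independent mark $\Lambda\subset\{-R,\dots,R\}^d$ containing $0$, drawn from a fixed distribution. An event at PE $i$ *depends* on all earlier events at the PEs in $i+\Lambda$. With one site per PE, $\Lambda$ always consists of the origin and its nearest neighbors. With many sites per PE, it records which borders the updated site touches. Let $1/K$ be the smallest nonzero probability of a mark, so that $K=1$ for one site per PE.

A *schedule* executes events in parallel steps $t=1,2,\dots$, each event in a later step than all those on which it depends. The basic scheme executes every event as early as possible. After $t$ steps, let $\sigma_i(t)$ be the virtual time of the last event executed at $i$ (zero if there is none), and let $\tau_i(t)$ be that of the next. The *progress rate* is $\liminf_t\min_i\tau_i(t)/t$. At rate $u$, every PE works in at least a fraction $u$ of the steps.

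Brackets denote averages over the events, with the network fixed. For any list $f_1,\dots,f_N$, write $f_{(k)}$ for the $k$th smallest entry and $f^{(k)}$ for the $k$th largest. The width and the *spreads* are

$$w^2(t)=\frac1N\sum_i[\tau_i(t)-\bar\tau(t)]^2,\qquad S_k(t)=\max\{0,\ \sigma^{(k)}(t)-\tau_{(k)}(t)\}.$$

Thus $S_1$ is the stretch of virtual time for which the leading PE must hold data. The spread $S_k$ ignores $k-1$ outliers on each side.

The optimum is set by unusually fast sequences of dependent events. A *chain from $i$* is a sequence of events, each depending on the preceding one, whose first event has a PE $j$ and a mark $\Lambda$ with $i\in j+\Lambda$. On $\mathbb Z^d$, let $F_n$ be the earliest virtual time at which a chain of $n$ events from the origin is complete. Define

$$u_0=\inf_n\frac{\langle F_n\rangle}{n},\qquad I(x)=-\lim_{n\to\infty}\frac1n\ln P(F_n\le xn),\qquad \rho(u)=\sup_{0<x<u}\frac{u-x}{I(x)}.\tag{1}$$

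We show below that $u_0$ is the large-$N$ progress rate of the basic scheme, numerically about $0.2464$ on the ring with one site per PE [4]. We also show that $0<\rho(u)<\infty$ for $0<u<u_0$.

Our scheme uses a network $H$ of degree $b+1\ge3$. We take $H$ to be a uniformly random regular graph on the PEs. For $d=1$ and $b=2$, we may instead take the small-world network of [5, 7]: the ring together with a uniformly random perfect matching of nonadjacent PEs.

Steps are grouped into rounds of length $m$, with round $\ell=0,1,\dots$ consisting of steps $\ell m+1,\dots,(\ell+1)m$. Each PE keeps one extra number, its *ceiling*. Starting from $c_i(0)=0$, it sets

$$c_i(\ell+1)=\min\Big\{\tau_i(\ell m)+A,\ \min_{j:\,\mathrm{dist}_H(i,j)\le1}c_j(\ell)+\Delta\Big\}.\tag{2}$$

In round $\ell$, PE $i$ executes its next event whenever the dependencies permit and $\tau_i\le c_i(\ell)$. The only added communication is one number along each link, in each direction, every $m$ steps.

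**Theorem 1.** *Fix $0<u<u_0$, $\varepsilon>0$, $b\ge2$ and $m\ge1$. There are positive constants $A,\Delta,\alpha,C$, independent of $N$, such that the following hold with probability tending to one over the choice of $H$.*

*(i) The progress rate is almost surely at least $u$.*

*(ii) $\langle w^2(t)\rangle\le C$ for all $t$.*

*(iii) For all $1\le k\le\alpha N$, almost surely,*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}S_k(t)\le[\rho(u)+\varepsilon]\ln\frac Nk .$$

*(iv) For all $1\le k\le\alpha N$, all $t$, and every realization of the events,*
$$S_k(t)\le\Big[\rho(u)+\frac{mu}{\ln b}+\varepsilon\Big]\ln\frac Nk .$$

For the converse we also need the notion of a *distributed protocol*. Initially each PE knows the network, its own first event, and any shared randomness independent of the events. In each step it exchanges messages of unlimited size with its network neighbors and then decides whether to execute. It learns the time and mark of its next event only upon execution. The result must be a valid schedule.

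**Theorem 2.** *Fix $0<u<u_0$, $\varepsilon>0$ and $b\ge2$. There is $\alpha>0$ such that the following hold for all large $N$ and all $1\le k\le\alpha N$.*

*(a) Almost surely, every schedule with progress rate at least $u$, even one chosen with knowledge of all events, satisfies*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}S_k(t)\ge[\rho(u)-\varepsilon]\ln\frac Nk .$$

*(b) Suppose a distributed protocol on a network of maximum degree at most $b+1$ almost surely has progress rate at least $u$ and $S_k(t)\le B$ for all $t$, where $B$ is a constant. Then*
$$B\ge\Big[\rho(u)+\frac{u}{\ln b}-\varepsilon\Big]\ln\frac Nk .$$

By (iii) and (a), one local rule matches the best central scheduler to leading order, at every small quantile at once. This holds for any fixed $m$, however large. On the nearest-neighbor ring with $m=1$, all communication runs on the small-world network, and (iv) matches (b). No other network of degree three and no other protocol then improves the leading coefficient of the guarantee.

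The question raised in [5] concerns the original comparison rule, without ceilings. Its answer is affirmative.

**Theorem 3.** *Take one site per PE, any dimension $d$, and $0<q\le1$. Choose $2\lfloor qN/2\rfloor$ PEs uniformly at random and link them in uniformly random pairs. At each step let PE $i$ advance exactly when $\tau_i\le\tau_j$ for all its lattice neighbors $j$ and for its partner, if it has one. The progress rate is almost surely at least $1/[e(2d+2)]$. With probability tending to one over the links, $\sup_t\langle w^2(t)\rangle\le C(q,d)$.*

The rule of [5] in which a link is checked with probability $p<1$ at each step, and a failed check is forgotten, is not covered by Theorems 1 and 3. We do not prove that its width is bounded.

The ceiling rule is related to null messages [10], to network synchronizers [11], and to the bounded drift between neighbors or random partners used in processor simulators [12]. Estimating throughput through paths of dependent tasks is also well established [13]. What is new here is the sharp trade-off and its attainment by a local rule. We begin the proofs with the chains.

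After the stopping time $F_n$, a fresh chain can be started from the PE at which the first one ended. Hence $F_{n+n'}$ is at most $F_n$ plus an independent copy of $F_{n'}$, and $P(F_n\le xn)$ is supermultiplicative. By Fekete's lemma, $I(x)$ exists and is finite for $x>0$, and

$$P(F_n\le xn)\le e^{-nI(x)}.\tag{3}$$

The function $I$ is nonincreasing. Along a prescribed sequence of PEs, the earliest $n$ successive events take a sum of $n$ independent unit exponentials. This sum is at most $xn$ with probability at most $(xn)^n/n!\le(ex)^n$. There are at most $(2R+1)^{dn}$ sequences, so $u_0>0$.

The next bound is an exponential form of an argument of Aldous [14].

**Lemma 1.** *For every $\theta>0$,*
$$\langle e^{-\theta F_n}\rangle\le(1+K\theta)^{-nu_0/K}\le e^{-nu_0\theta(1-K\theta/2)}.\tag{4}$$
*Consequently $I(x)>0$ for $x<u_0$, and $0<\rho(u)\le K/(2\eta)$ for $u=(1-\eta)u_0$ with $0<\eta<1$.*

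*Proof.* Let $h_s(y)$ be the length of the longest chain from the origin that has ended at $y$ by virtual time $s$. Initially $h$ is $0$ at the origin and $-\infty$ elsewhere. An event of type $a=(y,\Lambda)$ replaces $h(y)$ by $1+\max_{z\in y+\Lambda}h(z)$. Call the new state $h^a$. Stopped when its maximum reaches $n$, this is a finite Markov chain with absorption time $F_n$.

Let $V(h)$ be the mean absorption time from $h$. Each update raises the state and preserves order, so $V$ is nonincreasing. The wait for an event of type $a$ has mean at most $K$. After that wait, the chain is either absorbed or in a state at least $h^a$. Therefore $\delta_a=V(h)-V(h^a)$ lies in $[0,K]$.

If $\nu_a$ is the rate of type $a$, the equation for a mean absorption time reads $\sum_a\nu_a\delta_a=1$. Put $\beta=K^{-1}\ln(1+K\theta)$. By convexity,
$$\sum_a\nu_a(e^{\beta\delta_a}-1)\le\frac{e^{\beta K}-1}{K}=\theta .$$
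Thus $e^{-\beta V(h_s)-\theta s}$, stopped at $F_n$, is a supermartingale. It follows that $\langle e^{-\theta F_n}\rangle\le e^{-\beta\langle F_n\rangle}$, which gives Eq. 4.

With $\theta=2\eta/K$, Markov's inequality yields $I(x)\ge\theta(u-x)$. The remaining claims follow from this and the finiteness of $I$. ∎

On the torus, let $F_n(i,j)$ be the earliest completion time of a chain of $n$ events from $i$ that ends at $j$. It is infinite if no such chain exists. Put
$$g(n)=\sum_j\big\langle e^{\theta[un-F_n(i,j)]}\big\rangle,\qquad G=\sum_{n\ge1}g(n).$$

**Lemma 2.** *If $0<u<u_0$ and $0<\theta<1/\rho(u)$, then $G$ is bounded uniformly in large $L$.*

*Proof.* Split a chain at the PE $z$ of its $n$th event. Its remaining events form a chain from $z$ after the stopping time $F_n(i,z)$. The strong Markov property therefore gives $g(n+n')\le g(n)g(n')$. When $L>2Rn$, chains of $n$ events do not wrap around the torus, so
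$$g(n)\le(2Rn+1)^de^{\theta un}\langle e^{-\theta F_n}\rangle.\tag{5}$$

Fix $u'\in(u,u_0)$. For $x\le u'$ we have $x+\rho I(x)\ge u$, and hence
$$\theta x+I(x)\ge\theta u+(1-\theta\rho)I(u').$$
By Eq. 3,
$$\langle e^{-\theta F_n}\rangle\le\theta n\int_0^{u'}e^{-n[\theta x+I(x)]}\,dx+e^{-\theta u'n}.$$
The right side of Eq. 5 therefore tends to zero. Choose $n_0$ at which it is at most $1/2$. For $L>2Rn_0$, submultiplicativity gives $G\le2\sum_{n\le n_0}g(n)$. ∎

The current gap between events at a PE is biased by the synchronization rule. We avoid this bias by revealing events in order of virtual time, rather than in order of execution. Let $\mathcal F_s$ be generated by all events and marks up to virtual time $s$.

**Lemma 3.** *In the schemes of Theorems 1 and 3, each $\tau_i(t)$, and each ceiling, is a stopping time for $(\mathcal F_s)$. If $T$ is a finite stopping time with $\sigma_i(t)\le T$, then $\tau_i(t)-T$ is at most a unit exponential variable.*

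*Proof.* We use induction on $t$. Whether $i$ executes in step $t+1$ is decided by the mark at $\tau_i(t)$ and by comparisons $\tau_i(t)\le T'$ with other stopping times $T'$. The decision is therefore $\mathcal F_{\tau_i(t)}$-measurable. It selects either $\tau_i(t)$ or the following event time at $i$, so $\tau_i(t+1)$ is a stopping time. Minima and the addition of positive constants preserve stopping times, which handles Eq. 2.

Finally, $\sigma_i(t)\le T$ implies that $\tau_i(t)$ is no later than the first event at $i$ after $T$. The strong Markov property completes the proof. ∎

In a network of maximum degree $b+1$, a ball of radius $r$ has at most $3b^r$ vertices. We need random networks to have essentially the shortest distances this allows, between sets of every small size. The case $k=1$ follows from the diameter theorem of [15].

**Lemma 4.** *For every $\delta>0$ there is $\alpha_0>0$ with the following property. With probability tending to one, for every $1\le k\le\alpha_0N$, any two sets of $k$ vertices of $H$ are within distance $(1+\delta)\log_b(N/k)$.*

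*Proof.* We use three published facts.

- A uniform regular graph of fixed degree is a uniform pairing of half-edges conditioned on having no loops or double edges. This event has probability bounded away from zero [17].
- For some $h>0$, with probability tending to one such a graph is an *$h$-expander*: every set $U$ with $|U|\le N/2$ has at least $h|U|$ boundary edges [16].
- An isomorphism-invariant property that holds with probability tending to one for uniform cubic graphs also does so for a ring with an edge-disjoint uniform perfect matching [17].

It thus suffices to bound, in the pairing model, the probability that the graph is an $h$-expander and the conclusion fails. Fix a small $\gamma\le1/8$. Put $z=N/k$, which we may assume large, and $Y=kz^{1/2+\gamma}=Nz^{\gamma-1/2}$.

Explore the balls $B_r$ around a set $U$ of size $k$. Stage $r$ pairs, one at a time, the $a_r$ half-edges of $B_r$ that are still free. Let $r(U)$ be the first $r$ with $a_r\ge Y$. In an expander, as long as $|B_r|\le N/2$,
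$$a_r\ge h|B_r|,\qquad \Big(1+\frac h{b+1}\Big)|B_r|\le|B_{r+1}|\le|B_r|+a_r .$$
By induction, $|B_r|\le Y/h$ for $r<r(U)$. It follows that $r(U)=O(\ln z)$. It also follows that $a_r\ge16k/\gamma$ for $r_*\le r<r(U)$, where $r_*$ is a constant.

Consider a stage that begins with $|B_r|\le Y/h$ and $16k/\gamma\le a_r<Y$. Call a pairing a *collision* if it reaches a vertex already discovered. Each pairing collides with conditional probability at most $Cz^{\gamma-1/2}$. The probability of more than $\gamma a_r$ collisions is therefore at most
$$2^{a_r}(Cz^{\gamma-1/2})^{\gamma a_r}\le z^{-\gamma a_r/4}\le z^{-4k}.$$
Otherwise the stage discovers at least $(1-2\gamma)a_r$ vertices, and $a_{r+1}\ge b(1-3\gamma)a_r$. So in an expander, outside an event of probability $O(z^{-4k}\ln z)$,
$$r(U)\le r_*+1+\frac{(1/2+\gamma)\ln z}{\ln[b(1-3\gamma)]}.\tag{6}$$

Now explore two sets $U,U'$ to radii $r(U),r(U')$. If the balls are disjoint, each has at least $Y$ free half-edges, and the remaining pairing is uniform. The probability that no edge joins the balls is at most
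$$\Big(1-\frac{Y}{(b+1)N}\Big)^{Y/2}\le\exp\Big(-\frac{kz^{2\gamma}}{2b+2}\Big)\le z^{-4k}.$$
Outside these exceptional events, the distance is at most $r(U)+r(U')+1$. By Eq. 6 this is at most $(1+\delta)\log_bz$, once $\gamma$ is small and $z$ is large.

There are at most $(ez)^{2k}$ pairs of sets. For small $\alpha_0$, the total failure probability is at most $\sum_{k\le\alpha_0N}(k/N)^k$, which tends to zero. ∎

**Proof of Theorem 1.** Fix a small $\delta>0$ and set
$$1/\theta=\rho(u)+\delta,\qquad\Delta=mu+[\rho(u)+2\delta]\ln b .$$
Then $be^{-\theta(\Delta-mu)}<1$, so the series
$$J=\sum_{r\ge0}3b^re^{\theta[(r+2)mu-A-\Delta r]}$$
converges. By Lemma 2 we can choose $A$, independently of $N$, so that $GJ\le1/2$.

We first bound the progress rate. Iterating Eq. 2 gives
$$c_i(\ell)=\min\Big\{\Delta\ell,\ \min_{0\le r<\ell}\ \min_{\mathrm{dist}_H(i,j)\le r}\big[\tau_j((\ell-1-r)m)+A+\Delta r\big]\Big\}.\tag{7}$$

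Say that an event *waits at $t$* if it is not executed in the first $t$ steps. Suppose that an event at PE $i$ and virtual time $s$ waits at $t\ge1$, and that step $t$ lies in round $\ell$. By Eq. 7, at least one of the following holds.

1. It depends on an event that waits at $t-1$.
2. For some $r<\ell$, an event with virtual time $s'<s-A-\Delta r$, at a PE within $H$-distance $r$ of $i$, waits at $t'=(\ell-1-r)m$. Here $0<t-t'\le(r+2)m$.
3. We have $s>\Delta\ell$. Here $t\le(\ell+1)m$.

Start from the event at $\tau_i(t)$ and follow these alternatives backward until case 3 or step $0$ is reached. Read forward, the result is a succession of chains separated by jumps through $H$.

We record it as a *route*, which consists of:

- an initial index $r_0\ge0$, equal to $\ell$ in case 3 and to $0$ if step $0$ is reached;
- chains of lengths $n_1,\dots,n_a\ge1$, the $v$th from $i_v$ to $j_v$;
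- jump indices $r_v\ge\mathrm{dist}_H(j_v,i_{v+1})$ for $1\le v<a$.

To any route assign the step count
$$W=(r_0+1)m+\sum_{v=1}^an_v+\sum_{v=1}^{a-1}(r_v+2)m .$$
Assign it also a virtual duration $X$, as follows. Begin at virtual time $\Delta r_0$. Wait until a chain with the first prescribed length and endpoints is complete, then wait a further $A+\Delta r_1$, then wait for the second chain, and so on. The backward construction shows that for every $i$ and $t$, some route has $W\ge t$ and $X\le\tau_i(t)$.

Let $Z$ be the sum of $e^{\theta(uW-X)}$ over all routes. By the strong Markov property, the mean of each term factorizes over its chains. Summing over lengths and endpoints gives
$$\langle Z\rangle\le N\sum_{r_0\ge0}e^{\theta[mu-(\Delta-mu)r_0]}\sum_{a\ge1}G^aJ^{a-1}<\infty .$$
Thus $Z$ is almost surely finite, and $\tau_i(t)\ge ut-\theta^{-1}\ln Z$ for all $i$ and $t$. This proves (i). Since $\Delta\ge mu$, Eq. 7 also gives
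$$\liminf_{\ell\to\infty}\ \min_ic_i(\ell)/\ell\ge mu .\tag{8}$$

We turn to the spreads. By induction, the ceilings are nondecreasing in $\ell$. With $\ell=\lfloor t/m\rfloor$ we therefore have
$$\sigma_i(t)\le c_i(\ell)\le\tau_i(t)+A .\tag{9}$$
For $k\le N/2$ put $\Gamma_k(\ell)=c^{(k)}(\ell)-c_{(k)}(\ell)\ge0$. Then $S_k(t)\le\Gamma_k(\ell)+A$.

Let $k\le\alpha_0N$ and $r=\lfloor(1+\delta)\log_b(N/k)\rfloor$. Eq. 2 implies $c_i(\ell+r)\le c_j(\ell)+\Delta r$ whenever $\mathrm{dist}_H(i,j)\le r$. Apply Lemma 4 to the PEs with the $k$ lowest ceilings in round $\ell$ and those with the $k$ highest in round $\ell+r$. This gives
$$c^{(k)}(\ell+r)\le c_{(k)}(\ell)+\Delta r .\tag{10}$$
In particular $\Gamma_k(\ell)\le\Delta r$. Take $\delta$ small, and then take $\alpha\le\alpha_0$ so small that $A\le\delta\ln(1/\alpha)$. This proves (iv).

For the time average we use a telescoping argument in the spirit of [18]. Rewrite Eq. 10 as
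$$\Gamma_k(\ell+r)\le\Delta r-[c_{(k)}(\ell+r)-c_{(k)}(\ell)] .$$
Summed over $\ell<T$, the bracket equals $\sum_{v=0}^{r-1}[c_{(k)}(T+v)-c_{(k)}(v)]$. By Eq. 8, this is at least $rmuT-o(T)$. The long-run average of $\Gamma_k$ is therefore at most
$$(\Delta-mu)r\le(1+\delta)[\rho(u)+2\delta]\ln(N/k),$$
which proves (iii).

For the width, let $\mu$ be a median of the ceilings. Since $\Gamma_k$ is nonincreasing in $k$,
$$\sum_i[c_i(\ell)-\mu]^2\le\sum_{k\le N/2}\Gamma_k(\ell)^2\le C\Delta^2N .$$
The last step uses $\Gamma_k\le\Delta r$ for $k\le\alpha_0N$ and the bound $\sum_{k\le N}\ln^2(N/k)\le2N$. By Eq. 9 and Lemma 3, $\tau_i(t)-c_i(\ell)$ lies between $-A$ and a unit exponential variable. Hence
$$\langle w^2(t)\rangle\le2(C\Delta^2+A^2+2),\tag{11}$$
which proves (ii). ∎

We can now identify $u_0$. The basic scheme is at least as fast as any schedule, so by Theorem 1 its rate is at least $u_0-o(1)$. Conversely, no schedule finishes a chain of $t+1$ events in $t$ steps. Concatenating chains of length $n$ and applying the law of large numbers bounds every rate by $\langle F_n\rangle/n$ when $L>2Rn$. The rate of the basic scheme therefore tends to $u_0$.

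The same observation underlies the lower bounds. A long chain packed into a short interval of virtual time holds some PE back, and a large system contains such chains almost all the time.

**Proof of Theorem 2.** Fix $0<x<u$ and a small $\delta>0$. In part (a), take the network to have no edges. Put
$$\lambda=\ln\frac Nk,\qquad n=\Big\lfloor\frac{(1-\delta)\lambda}{I(x)}\Big\rfloor,\qquad D=\Big\lfloor\frac{(1-\delta)\lambda}{\ln b}\Big\rfloor .$$
Taking $\alpha$ small makes $\lambda$ as large as we need.

Since $n=O(\lambda)$ and $\lambda\le\ln N$, the torus contains $Q\ge cN/\lambda^d$ disjoint cubes of side $2Rn+1$. Call a cube *hot at $s$* if a chain of $n$ events from its center occurs within $(s,s+xn]$. Such a chain stays inside the cube. The cubes are therefore hot independently, each with probability
$$P(F_n\le xn)\ge e^{-(1-\delta/2)\lambda}.$$

Call a virtual time $s$ *crowded* if, for every set $U$ of $k$ PEs, at least $2k$ cubes are hot at $s$ and contain no PE within network distance $D$ of $U$.

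A given $U$ excludes at most $3kb^D\le3Ne^{-\delta\lambda}\le Q/2$ cubes. The number of hot cubes among the rest is binomial, with mean at least $\mu=c'ke^{\delta\lambda/2}/\lambda^d\ge4k$. By the Chernoff bound and a union bound over $U$,
$$P(s\text{ is not crowded})\le e^{k(1+\lambda)-\mu/8}\le\delta .$$
Let $\Phi(s)$ be the Lebesgue measure of the crowded times in $[0,s]$. Crowding is stationary and has a finite range of dependence. Hence $\lim_s\Phi(s)/s\ge1-\delta$ almost surely.

Write $y(t)=\tau_{(k)}(t)$. Every schedule has the following property.

(∗) *Let $s$ be crowded. Suppose that, for some set $U$ of $k$ PEs, fewer than $k$ PEs at distance greater than $D$ from $U$ have $\sigma_i(t)>s$. Then $y(t+n-1)\le s+xn$.*

Indeed, at least $k$ of the $2k$ hot cubes contain none of those PEs. In each such cube, no event of the chain has been executed by step $t$. Its last event is then still unexecuted $n-1$ steps later.

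For (a), the hypothesis of (∗) holds for every crowded $s\ge y(t)+S_k(t)$. So a crowded time in $[y(t),y(t+n-1)]$ lies within $S_k(t)$ of the left end or within $xn$ of the right end. That is,
$$\Phi(y(t+n-1))-\Phi(y(t))\le S_k(t)+xn .\tag{12}$$
Sum over $t<T$. The left side telescopes to at least $(n-1)\Phi(y(T))-O(1)$. Therefore
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}S_k(t)\ge(1-\delta)u(n-1)-xn .$$
Choose $x$ so that $(u-x)/I(x)$ is close to $\rho(u)$, then $\delta$ small, and then $\alpha$ small. This proves (a).

For (b) we use an indistinguishability argument, as in lower bounds for clock synchronization [19]. Condition on the shared randomness and on everything revealed in the first $t$ steps. The unrevealed gaps and marks remain independent, with their original laws. Let $U$ consist of the $k$ PEs with the smallest $\tau_i(t)$.

Fix $\zeta>0$ and consider two events:

- $E$: at least $k$ PEs at distance greater than $D$ from $U$ have $\sigma_i(t+D)>y(t)+B+\zeta$.
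- $E'$: at each PE of $U$, the next $D$ unrevealed gaps sum to less than $\zeta$.

Messages travel one edge per step, so $E$ does not depend on the unrevealed data of $U$. Thus $E$ and $E'$ are conditionally independent, and $E'$ has positive conditional probability. On $E'$ we have $y(t+D)\le y(t)+\zeta$, so $E\cap E'$ forces $S_k(t+D)>B$. The guarantee therefore implies $P(E)=0$.

Letting $\zeta\to0$, we find that almost surely the hypothesis of (∗) holds at step $t+D$ for every crowded $s\ge y(t)+B$. In place of Eq. 12 we obtain
$$\Phi(y(t+D+n-1))-\Phi(y(t))\le B+xn .$$
The same summation gives $B\ge(1-\delta)u(D+n-1)-xn$. The same choice of parameters proves (b). ∎

**Proof of Theorem 3.** Treat the links as additional dependencies. An event that waits at $t\ge1$ depends on one that waits at $t-1$. So the event at $\tau_i(t)$ ends a chain of $t+1$ events. Counting sequences of PEs as before gives
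$$P(\tau_i(t)\le xt)\le[(2d+2)ex]^t .$$
The Borel-Cantelli lemma yields the claimed rate.

If $i$ and $j$ are lattice neighbors or partners, then $\sigma_i(t)\le\tau_j(t)$. Lemma 3, applied in both directions, gives
$$\big\langle[\tau_i(t)-\tau_j(t)]^4\big\rangle\le48 .\tag{13}$$

Fix a Hamiltonian cycle of the torus. List the $M$ linked PEs $v_1,\dots,v_M$ in cyclic order, and let $l_a$ be the length of the arc from $v_a$ to $v_{a+1}$. Then $\sum_al_a^4\le CN$ with probability tending to one. To see this, couple the linked set so that, with probability tending to one, it contains a set of PEs chosen independently with probability $q/2$. The law of large numbers applies to the geometric gaps of that set, and subdividing a gap only lowers the sum.

The cycle $v_1\cdots v_M$ and the links form a cubic multigraph. We check that it is a $\gamma$-expander for a small constant $\gamma$. Among sets of size $s\le M/2$, at most $2(eM/\gamma s)^{\gamma s}$ have no more than $\gamma s$ boundary edges on the cycle. For such a set, reveal in turn the partners of $\lceil s/4\rceil$ members that are not yet matched. Each partner falls inside the set with conditional probability at most $4s/(3M)\le(s/M)^{1/2}$. The expected number of nonexpanding sets of size $s$ is thus at most
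$$2\Big(\frac{eM}{\gamma s}\Big)^{\gamma s}\Big(\frac e\gamma\Big)^{\gamma s}\Big(\frac sM\Big)^{(1/8-\gamma/2)s}\le2\Big(\frac sM\Big)^{s/16}$$
for small $\gamma$. The sum over $s\le M/2$ tends to zero.

Let $\mu$ be a median of the values $\tau_{v_a}(t)$, and put $f_a=\tau_{v_a}(t)-\mu$. Following [20], apply expansion to the level sets of the positive and negative parts of $f|f|^3$. This gives
$$\gamma\sum_af_a^4\le4\sum_{\text{edges }aa'}|f_a-f_{a'}|\,(|f_a|^3+|f_{a'}|^3).$$
Hölder's inequality then yields $\sum_af_a^4\le C\sum_{\text{edges}}(f_a-f_{a'})^4$. By Eq. 13 and Minkowski's inequality along each arc, the right side has mean at most $C\sum_al_a^4$.

Finally, compare every PE with the linked PE at the start of its arc, and use $2l_af_a^2\le l_a^2+f_a^4$:
$$N\langle w^2(t)\rangle\le2\sum_al_a\langle f_a^2\rangle+C\sum_al_a^3\le C'\sum_al_a^4\le C''N .\qquad∎$$

The results also bound the price of a smooth time horizon, in any dimension and for any fixed number of sites per PE. Suppose we give up a fraction $\eta$ of the progress rate, so that $u=(1-\eta)u_0$. Repeat the proof of Theorem 1 with $m=1$, $\theta=\eta/K$ and $\Delta=u+\theta^{-1}\ln(2b)$, using Lemma 4 with $\delta=1$. Eqs. 4 and 5 give
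$$g(n)\le(2Rn+1)^de^{-u_0\eta^2n/(2K)}\qquad(L>2Rn).$$
For large $L$, $G$ is then at most a fixed power of $2/\eta$, and $A=O(\eta^{-1}\ln(2/\eta))$ suffices. By Eq. 11, the root-mean-square width is at most $C\eta^{-1}\ln(2/\eta)$ at all times, with $C$ independent of $\eta$ and $N$.

The full spread, in contrast, cannot be kept bounded. Since $\rho(u)>0$ for every $0<u<u_0$, Theorem 2(a) shows that any scheme enforcing $S_1=o(\ln N)$ has a progress rate tending to zero. This includes a global window of fixed size, so the nonzero limiting utilization extrapolated from simulations in [9] does not persist as $N\to\infty$. The logarithmic extremes observed in [6] are likewise unavoidable: at a fixed positive rate, every conservative schedule has at least that much spread.

**References**

1. R. M. Fujimoto, *Commun. ACM* **33** (10), 30 (1990).
2. B. D. Lubachevsky, *Complex Syst.* **1**, 1099 (1987); *J. Comput. Phys.* **75**, 103 (1988).
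3. A. G. Greenberg, S. Shenker, A. L. Stolyar, *Perform. Eval. Rev.* **24**, 91 (1996).
4. G. Korniss, Z. Toroczkai, M. A. Novotny, P. A. Rikvold, *Phys. Rev. Lett.* **84**, 1351 (2000).
5. G. Korniss, M. A. Novotny, H. Guclu, Z. Toroczkai, P. A. Rikvold, *Science* **299**, 677 (2003).
6. H. Guclu, G. Korniss, *Phys. Rev. E* **69**, 065104 (2004); arXiv:cond-mat/0311575.
7. H. Guclu, G. Korniss, M. A. Novotny, Z. Toroczkai, Z. Rácz, *Phys. Rev. E* **73**, 066115 (2006); arXiv:cond-mat/0601058.
8. L. Ziganurova, L. N. Shchur, *Phys. Rev. E* **98**, 022218 (2018); arXiv:1807.04463.
9. A. Kolakowska, M. A. Novotny, G. Korniss, *Phys. Rev. E* **67**, 046703 (2003); arXiv:cs/0211013.
10. K. M. Chandy, J. Misra, *IEEE Trans. Softw. Eng.* **SE-5**, 440 (1979).
11. B. Awerbuch, *J. ACM* **32**, 804 (1985).
12. J. E. Miller *et al.*, in *Proc. HPCA* (2010); O. Certner, Z. Li, A. Raman, O. Temam, in *Proc. IPDPS* (2011).
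13. J. B. Martin, *Queueing Syst.* **41**, 45 (2002); J. Lipman, Q. F. Stout, *SIAM J. Comput.* **39**, 3860 (2010); Y. Zeng, J. Tan, C. H. Xia, *J. ACM* **68** (3) (2021).
14. D. J. Aldous, *ALEA Lat. Am. J. Probab. Math. Stat.* **13**, 925 (2016).
15. B. Bollobás, W. Fernandez de la Vega, *Combinatorica* **2**, 125 (1982).
16. B. Bollobás, *Eur. J. Combin.* **9**, 241 (1988).
17. R. W. Robinson, N. C. Wormald, *Random Struct. Algorithms* **3**, 117 (1992); S. Janson, *Combin. Probab. Comput.* **4**, 369 (1995); N. C. Wormald, "Models of random regular graphs," in *Surveys in Combinatorics* (Cambridge Univ. Press, 1999).
18. F. M. Dekking, B. Host, *Probab. Theory Relat. Fields* **90**, 403 (1991).
19. J. Lundelius, N. Lynch, *Inf. Control* **62**, 190 (1984).
20. J. Matoušek, *Israel J. Math.* **102**, 189 (1997).
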